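# The price of additional pivot cliques in the triangulation of Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian network, optimal triangulation, elimination order, pivot clique pruning, treewidth

## Abstract

An optimal triangulation of a Bayesian network can be found by searching the tree of elimination orders. Li and Ueno showed that the vertices of one clique, chosen anew at each search node, can be pruned without losing the optimum. We ask what is lost when more is pruned. First, suppose that the moral graph has treewidth at most $k$ and that $p$ cliques are pruned at each node until only $r$ vertices remain, where $r\ge 20pk$ is independent of the size of the network. In the worst case, the best surviving order has width exactly $k$ for $p=1$, exactly $2k$ for $p=2,3$, and exactly $3k-1$ for every $p\ge4$. Second, suppose that an arbitrary fraction $\delta$ of the children is pruned at every node. For $k\ge3$ and $0<\delta\le (k-1)/(2k+1)$, the worst-case width is exactly $k-2+\lceil 2k/(1-\delta)\rceil$. It is $\mathcal O(k/(1-\delta))$ for every $\delta<1$. We give corresponding bounds on table sizes. Finally, for fixed treewidth and target width, we determine up to a single-exponential factor how rare good elimination orders can be.

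## 1. Introduction

Exact inference on a Bayesian network is commonly performed on a junction tree [1], which is built from a triangulation of the moral graph. The cost of inference is governed by the total table size of the triangulation, and is exponential in its width. Ottosen and Vomlel [2] minimize the total table size by a depth-first search over the $n!$ elimination orders.

Li and Ueno [3] reduced this search space by *pivot clique pruning*. At a node whose remaining graph is incomplete, they select any clique and discard every child that eliminates a vertex of that clique. An optimal order always survives. Bodlaender et al. [4] had used one clique, fixed in advance, for treewidth. The new feature in [3] is that the clique is selected again at every node.

The guaranteed saving is a factor of order $n^2$, so it is natural to ask what happens if we prune two cliques, or ten, or simply half of the children. Optimality is then lost, and it is not clear that anything is retained. Forcing a fixed set of vertices to be eliminated last can raise the width without bound, even for polytrees [5]. Moreover, each forced deviation from a good order adds fill-in edges, and the pruning can react to those edges at the next node.

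We show that the damage does not accumulate, and we measure it. Let the moral graph have treewidth at most $k$.

1. Suppose that $p$ pivot cliques are used until $r\ge20pk$ vertices remain, with $r$ independent of $n$, and at most one afterwards. For $p=1,2,3,4,5,\ldots$ the guaranteed width is exactly
$$k,\quad 2k,\quad 2k,\quad 3k-1,\quad 3k-1,\quad\ldots$$
Thus the third pivot clique, and every one after the fourth, costs nothing in the worst case. When $k$ bounds the width of an optimal junction tree, the optimal total table size is at most squared for $p\le3$ and at most cubed for all $p$ (Theorem 1).
2. Suppose that any fraction $\delta$ of the children is pruned at every node. As $k\to\infty$, the width grows in the worst case by the factor $(3-\delta)/(1-\delta)$ for $0<\delta\le1/2$. We obtain the exact integer value for $k\ge3$ and $\delta\le(k-1)/(2k+1)$. For $\delta>1/2$ our two asymptotic bounds differ by a factor less than $3/2$ (Theorem 2).
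3. For fixed $k\le w$, the worst-case fraction of orders of width at most $w$ has three regimes, which change at $w=2k$ and $w=3k-1$ (Theorem 3).

These results describe what a pruned search tree must contain. We do not claim a faster exact algorithm.

The closest earlier work outside [3,4] concerns shallow tree decompositions. Bodlaender [6] used the tree contraction of Miller and Reif [7] to obtain logarithmic depth at width $3k+2$. Bodlaender and Hagerup [8] showed that, for constant width $w\ge k$, the worst-case diameter is $\Theta(n)$ for $w<2k$, $\Theta(\sqrt n)$ for $2k\le w\le3k-2$, and $\Theta(\log n)$ for $w\ge3k-1$. The thresholds $2k$ and $3k-1$ therefore appear in their work, and we borrow the idea of merging bags from this line of research. There are two differences. First, a decomposition fixed in advance does not suffice here, because pruning can consume its branches and leave a long path. Our decomposition changes during the elimination. Second, the threshold between three and four pivots and the dependence on $\delta$ have no counterpart in those results.

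Section 2 defines the problem, and Section 3 develops the tools. Sections 4, 5 and 6 prove the three results. Section 7 concludes.

## 2. The triangulation problem

### 2.1. Notation and definitions

Let $G=(V,E)$ be a graph with $n$ vertices. Each vertex $v$ has a state space $sp(v)$ with at least two elements, and $ts(X)=\prod_{v\in X}|sp(v)|$. As in [3], a *clique* is a maximal complete set.

Eliminating a vertex makes its neighborhood complete and then deletes the vertex. Its *elimination degree* is its number of neighbors at that moment. The *width* of an order is its largest elimination degree, and the *treewidth* is the least width of an order. Adding all fill-in edges of an order to $G$ gives a triangulated graph. The *total table size* ($tts$) of the order is the sum of $ts(C)$ over the cliques $C$ of that graph. Each such clique is the closed neighborhood of some vertex at its elimination.

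A *tree decomposition* is a tree of vertex sets, called *bags*, in which every edge of $G$ lies in a bag and the bags containing any given vertex form a nonempty subtree. The *separator* of a tree edge is the intersection of its two bags. A *junction tree* of $G$ is a tree decomposition whose bags are the cliques of a triangulation of $G$. If its width is at most $k$, then its bags have at most $k+1$ vertices and its separators have at most $k$. We assume $k\ge1$ throughout.

### 2.2. Search space and pruning rules

A *node* of the search tree is a partial elimination order $\tau$. We write $G^\tau$ for its remaining graph and $R$ for the vertex set of $G^\tau$. A *pruning rule* assigns a set $P(\tau)\subseteq R$ to each node. An order $(v_1,\ldots,v_n)$ *survives* if $v_{i+1}\notin P(v_1,\ldots,v_i)$ for all $0\le i<n$. We study such rules on their own, without the simplicial vertex rule or coalescing.

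- In a **$(p,r)$-rule**, $P(\tau)$ is a union of at most $p$ cliques of $G^\tau$ when $|R|>r$. When $|R|\le r$, it is empty or, if $G^\tau$ is incomplete, one clique.
- In a **$\delta$-rule**, where $0<\delta<1$, $P(\tau)$ is any set with $|P(\tau)|\le\delta|R|$.

The *guaranteed width* of a class of rules at treewidth $k$ is the least $w$ such that, for every graph of treewidth at most $k$ and every rule in the class, some surviving order has width at most $w$.

Some cutoff $r$ is needed for a guarantee independent of $p$. Take $p$ disjoint complete graphs on $k+1$ vertices, and add a vertex adjacent to $k$ vertices of each. The treewidth is $k$, but pruning these $p$ cliques leaves only a vertex of degree $pk$.

## 3. Two tools

### 3.1. Working trees

For the upper bounds, we descend the search tree while maintaining a tree decomposition of the remaining graph. We call it the *working tree*. Initially it is a junction tree $J$ of $G$. A vertex is *private* if it belongs to exactly one bag. We use three operations:

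- *eliminate* a private vertex and delete it from its bag;
- *drop* a bag of degree one that has no private vertex;
- *merge* two adjacent bags, by contracting their edge and taking their union.

The *formed bags* are the bags of $J$ and the unions produced by merges, each taken at the time of its creation.

**Lemma 1.** *The operations keep the working tree a tree decomposition of the remaining graph. Moreover:*

*(a) If more than $p$ bags have private vertices, then no $p$ cliques cover all private vertices.*

*(b) Each separator is contained in the separator of the corresponding edge of $J$. Every non-private vertex of a bag lies in the separator of an incident edge.*

*(c) Each vertex is eliminated with its closed neighborhood inside a formed bag. A complete order obtained by these operations has $tts\le2\sum_B ts(B)$, where $B$ ranges over the formed bags.*

**Proof.** All neighbors of a private vertex lie in its bag, so all its fill-in edges do too. A dropped bag is contained in its neighbor, and contraction preserves the defining properties. This proves the first assertion.

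Private vertices of different bags are nonadjacent, which gives (a). If $X$ and $Y$ are merged and $Z$ is another neighbor of $X$, then $Z\cap(X\cup Y)=Z\cap X$. Hence separators never grow. The rest of (b) follows from the subtree property.

For (c), each elimination from a bag divides its table size by at least two. The closed neighborhoods of the vertices eliminated from $B$, before it is merged again, therefore have table sizes summing to less than $2\,ts(B)$. □

The next lemma is the classical observation of Dirac [9] that underlies pivot clique pruning.

**Lemma 2.** *Consider a $(p,r)$-rule and a working tree whose bags have at most $r$ vertices. If $p=1$ or $|R|\le r$, then the order can be completed by unpruned eliminations and drops.*

**Proof.** Perform all possible drops. If at least two bags are left, then two leaves have private vertices, and Lemma 1(a) applies. If one bag is left, then all vertices are private and $|R|\le r$, so one of them is unpruned. Eliminate an unpruned private vertex and repeat. □

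### 3.2. Holes in a Markov chain

The lower bounds use the graph $M_{n,k}$ on $\{1,\ldots,n\}$, $n>2k$, in which distinct $i,j$ are adjacent when $|i-j|\le k$. It is the moral graph of a Markov chain of order $k$, and its treewidth is $k$. Its first $k$ and last $k$ vertices are called *terminals*.

A *hole* is a connected component of the subgraph of $M_{n,k}$ induced by the eliminated vertices. Its *span* is the smallest interval containing it. Its *load* is the set of remaining vertices in its span. A hole is *inner* if it contains no terminal.

**Example 1.** In $M_{30,2}$, eliminate $10$ and then $13$. Both have elimination degree $4$, and they form two holes. Now eliminate $11$. Its neighbors are $8,9,12,14,15$, so its elimination degree is $5=3k-1$. The resulting hole $\{10,11,13\}$ has load $\{12\}$.

**Lemma 3.** *(a) The spans of the holes are disjoint. If there are $h$ holes, all inner, then at least $(h+1)k$ remaining vertices lie outside their spans.*

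*(b) Eliminate $v$, and let $C$ be the hole that then contains $v$. If $C$ is inner, the elimination degree of $v$ is $2k$ plus the size of the load of $C$. Otherwise, $v$ was adjacent to all remaining vertices on its left, or to all on its right.*

*(c) A vertex is adjacent in $M_{n,k}$ to at most two holes. Call its elimination a* join *if it is adjacent to two inner holes. A join produces an inner hole whose load consists of the two old loads and at least $k-1$ further vertices. In particular, its elimination degree is at least $3k-1$.*

**Proof.** List the eliminated vertices in increasing order. The holes are obtained by cutting this list wherever consecutive entries differ by more than $k$. Hence at least $k$ remaining vertices lie between consecutive spans. Together with the terminals, this gives (a).

By the path characterization of fill-in [10], the neighbors of $v$ at its elimination are exactly the remaining vertices adjacent to $C$ in the original graph. If the span of $C$ is $[a,b]$, these are the remaining vertices in $[a-k,b+k]$. If $C$ is inner, the $k$ vertices on each side of its span exist and are not eliminated. Otherwise, the enlarged interval reaches an end of the chain. This proves (b).

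A vertex inside a span is adjacent to no other hole. A vertex outside the spans can be adjacent only to the nearest hole on each side. In a join, all other vertices between the two spans enter the load, which proves (c). □

When constructing a rule for a lower bound, we prune nothing at nodes for which no instruction is given.

## 4. Pruning several pivot cliques

In this section $J$ has width at most $k$.

### 4.1. Any number of pivots

**Lemma 4.** *Before each elimination, repeat the following operations as long as either is possible: drop a bag, or merge two adjacent bags of degree two that have no private vertices. Then all formed bags have at most $3k$ vertices, and before each elimination at least $|R|/(12k)$ bags have private vertices.*

**Proof.** By Lemma 1(b), each merged bag is contained in three separators. Also $k+1\le3k$.

Suppose that neither operation is possible and that $q$ bags have private vertices. The case of a single bag is immediate. Otherwise every leaf has a private vertex, so fewer than $q$ bags have degree at least three. Mark these bags and the $q$ bags with private vertices. The unmarked bags have degree two and are pairwise nonadjacent. They therefore subdivide distinct edges of a tree on fewer than $2q$ marked bags. Thus there are fewer than $4q$ bags, and $|R|\le12kq$. □

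### 4.2. At most three pivots

To keep the width at $2k$, we allow a bag to absorb only a bag that has never been merged. The difficulty is that merged bags may then accumulate. Algorithm 1 prevents this by working at both ends of a path. It gives up a merged bag only after that bag has become a leaf.

**Algorithm 1** Shortening a path.

```
Input: a path of never-merged bags, each of degree at most two
Let X and Y be its end bags; call the bags between them fresh
while a fresh bag exists, perform the first applicable step:
  1: if X (or Y) is a leaf of the working tree, retire it and pass
     its name to its fresh neighbor, which ceases to be fresh
  2: if X (or Y) has no private vertex, merge its fresh neighbor into it
  3: if some leaf has no private vertex, drop it
  4: eliminate an unpruned private vertex
```

A retired bag stays in the working tree until it is dropped.

**Lemma 5.** *If at most three cliques are pruned at each node, we can reach a node with $|R|\le39k$ while all formed bags have at most $2k+1$ vertices. Each merged bag lies in $S\cup C$, where $S$ is a separator of $J$ and $C$ is a bag of $J$, and different merges use different bags $C$.*

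**Proof.** First consider Algorithm 1. When step 4 is reached, $X$ and $Y$ are not leaves, and both have private vertices. The working tree also has two leaves with private vertices. By Lemma 1(a), step 4 is possible. Each step removes a vertex, removes a bag, or makes a bag cease to be fresh, so the algorithm terminates.

In step 2, the bag $X$ has degree two and no private vertex. The union therefore lies in the fresh bag together with the separator on the other side of $X$. This gives the assertions about merged bags.

When $X$ is retired, it is a leaf, so every bag retired earlier on that side has been dropped. The same holds for $Y$. At termination, at most four bags of the path are left: $X$, $Y$ and two retired bags.

Now start from $J$. Perform drops whenever possible, and eliminate unpruned private vertices while at least four leaves remain. We obtain a tree with at most three leaves. It consists of at most one bag of degree three and at most three paths of bags of degree at most two. Apply Algorithm 1 to what is left of each path in turn. Drops can only shorten the other paths at their ends, so each input is valid. At most $13$ bags remain, and $|R|\le13(2k+1)\le39k$. □

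### 4.3. The guaranteed width

With a fourth pivot, a rule can protect both ends of the chain and both ends of an untouched interval.

**Lemma 6.** *Let $h=\lfloor r/k\rfloor$ and $n\ge2^h(r+2)$, with $n>2k$. There is a $(4,r)$-rule on $M_{n,k}$ under which every surviving order has width at least $3k-1$.*

**Proof.** Maintain an interval $I$ of remaining vertices, initially $[1,n]$. When a vertex of $I$ is eliminated, replace $I$ by the longer of the two parts into which it splits. While $|R|>r$, prune four cliques containing the two sets of terminals, the first $k$ vertices of $I$ and the last $k$ vertices of $I$. If $|I|<k$, use all of $I$.

Follow a surviving order up to its first join. An unpruned vertex of $I$ has no eliminated neighbor in $M_{n,k}$, so eliminating it creates a new hole. After $j$ replacements of $I$, there are therefore at least $j$ holes, and $|I|+1\ge(n+1)/2^j$. If $j\le h$, then $|R|\ge|I|>r$. If $j>h$, then $|R|\ge(j+1)k>r$ by Lemma 3(a).

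By induction, the cutoff is not reached and no terminal is eliminated before a join occurs. Since the order eliminates every vertex, a join must occur. Lemma 3(c) completes the proof. □

**Theorem 1** *(Several pivot cliques). Let $k,p\ge1$ and $r\ge20pk$.*

*(a) The guaranteed width of $(p,r)$-rules at treewidth $k$ is*
$$k\ \text{ if }p=1,\qquad 2k\ \text{ if }p\in\{2,3\},\qquad 3k-1\ \text{ if }p\ge4.$$

*(b) Suppose that $G$ has a junction tree of width at most $k$ and total table size $t$. Under every $(p,r)$-rule, some surviving order has $tts\le t^3$. If $p\le3$, some surviving order has $tts\le t^2$. No smaller exponent works for all $k$ when $p\ge4$ and $p\in\{2,3\}$, respectively.*

**Proof.** (a) For $p=1$, apply Lemma 2. For $p\in\{2,3\}$, apply Lemma 5 and then Lemma 2. For general $p$, Lemma 4 provides more than $p$ bags with private vertices whenever $|R|>r$. We can thus proceed by Lemma 1(a) until Lemma 2 applies. Lemma 1(c) gives the three upper bounds.

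The lower bound for $p=1$ is trivial. For $p\in\{2,3\}$, take $M_{n,k}$ with $n>r$, and at the root prune two cliques covering the terminals. Every other vertex has degree $2k$. For $p\ge4$, use Lemma 6.

(b) If $J$ has one bag, there are no merges and $tts\le2t\le t^2$. Otherwise $t\ge4$. A separator of $J$ is a proper subset of each of its two bags, so its table size is at most $t/4$. By rooting $J$ and charging each separator to its lower bag, we also see that the table sizes of the separators sum to at most $t/2$.

In Lemma 5, the merged bags have total size at most $(t/4)t$. Hence $tts\le2t+t^2/2\le t^2$. In Lemma 4, a merged bag lies in three separators, one of which belongs to the contracted edge. Each edge is contracted at most once, so the merged bags have total size at most $(t/4)^2(t/2)$. Hence $tts\le2t+t^3/16\le t^3$.

For tightness, fix $p$, take $r=20pk$, and use binary variables. The examples in (a) can be taken with $n=\mathcal O(k)$, so $t=2^{k+o(k)}$. Every surviving order has $tts\ge2^{2k+1}$ or $tts\ge2^{3k}$, respectively. □

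The jump at $p=4$ depends on the cutoff being small compared with $\log n$. This can be made precise.

**Proposition 1.** *For fixed $p\ge4$ and $k\ge2$, the least cutoff that guarantees width $2k$ on all $n$-vertex graphs of treewidth at most $k$ is $\Theta(\log n)$.*

**Proof.** Lemma 6 gives the lower bound. For the upper bound, drop and eliminate until at most $p$ leaves remain. There are then $\mathcal O(p)$ bags of degree other than two, and $\mathcal O(p)$ maximal paths of bags of degree two.

Start a *sweep* on each such path. Its first bag is active, the others are fresh, and the active bag absorbs the next fresh bag whenever it has no private vertex. As in Lemma 5, bags have at most $2k+1$ vertices. Call a sweep live while it has a fresh bag. After all absorptions, each live sweep has a private vertex in its active bag.

If more than $p$ sweeps are live, eliminate an unpruned private vertex. If between $1$ and $p$ are live, split the one with the most fresh bags by making its middle fresh bag the active bag of a new sweep. Both parts have at most half as many fresh bags. For each $i$, at most $p$ splits are therefore applied to sweeps whose number of fresh bags lies in $[2^i,2^{i+1})$. When no sweep is live, $\mathcal O(p\log n)$ bags remain, and Lemma 2 applies with $r=\mathcal O(pk\log n)$. □

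## 5. Pruning arbitrary children

We now remove both the clique structure and the cutoff. Put $\varepsilon=1-\delta$.

### 5.1. Upper bound

To treat widths and table sizes together, give each vertex a weight $\lambda(v)>0$, and let $\lambda(X)$ be the total weight of a set $X$.

**Lemma 7.** *Let the bags of $J$ have weight at most $\beta$, and let its separators have weight at most $\sigma$. Let*
$$A\ \ge\ \max\Bigl\{\,2\sigma,\ \ (1+\delta)\beta+\delta\sigma,\ \ \beta+\tfrac{1+\delta}{2}\,\sigma\Bigr\}.\tag{1}$$
*If $\lambda(P(\tau))\le\delta\lambda(R)$ at every node, then some surviving order eliminates each vertex with a closed neighborhood of weight less than $\sigma+A/\varepsilon$.*

**Proof.** Root the working tree. A bag *owns* those of its vertices that are not in its parent, so every remaining vertex has exactly one owner. Let $\mu(X)$ be the weight owned by $X$, and let $\nu(X)$ be the weight of the non-private vertices owned by $X$. These vertices lie in the separators between $X$ and its children.

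Before each elimination, perform the following merge as long as possible:

> Merge a bag $X$ with a child $Y$ if $\mu(X)+\mu(Y)<A/\varepsilon$, and $Y$ is either childless or the only child of $X$.

The merged bag owns weight $\mu(X)+\mu(Y)$, and its other vertices lie in one separator. Since $\beta\le A$, every formed bag has weight less than $\sigma+A/\varepsilon$.

The separators between any bag and its children always lie together in one bag of $J$. Indeed, this holds initially, and the children of a merged bag come either all from $X$ or all from $Y$. Consequently $\nu(X)\le\beta$ for every bag. Moreover, $\nu(X)\le\sigma$ if $X$ has one child, and $\nu(X)=0$ if it has none.

Suppose that no merge is possible and $R\ne\emptyset$. Define
$$f(X)=\varepsilon\mu(X)-\nu(X),$$
so that $f(X)\ge-\delta\nu(X)$. It suffices to prove $\sum_Xf(X)>0$. The non-private vertices then weigh less than $\varepsilon\lambda(R)$. The private vertices weigh more than $\delta\lambda(R)$, so one of them is unpruned.

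The inequality is clear for a single bag. Otherwise, classify the bags that have children:

- type I has a childless child;
- type II has at least two children, none of them childless;
- type III has exactly one child, which is not childless.

For each bag $Z$ of type I or II, form a group consisting of $Z$ and the maximal path of type III bags directly above it. If $Z$ has type I, add one of its childless children. The groups are disjoint. All bags outside them are childless and have $f\ge0$.

In each group, pair consecutive type III bags, starting at the top. Since a pair cannot be merged, it contributes at least $A-2\sigma\ge0$. At most one type III bag is unpaired, namely the parent of $Z$. Put
$$g=A-\beta-\delta\sigma.$$
By (1), $g\ge\delta\beta>0$.

If $Z$ has type I, then $Z$ and its chosen child cannot be merged, so together they contribute at least $A-\beta$. An unpaired parent contributes at least $-\delta\sigma$. The group contributes at least $g$.

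If $Z$ has type II and there is no unpaired parent, the group contributes at least $-\delta\beta\ge-g$. If there is an unpaired parent, it cannot be merged with $Z$. The group then contributes at least $A-\sigma-\beta$, which is at least $-g$ by the last term of (1).

Finally, delete all childless bags. In the resulting rooted tree, every childless bag has type I, and every type II bag still has at least two children. There are therefore more type I bags than type II bags. Hence $\sum_Xf(X)\ge g>0$. □

### 5.2. Lower bound

The rule below first forces many holes. It then lets their loads grow as far as its budget allows. Finally, it protects some large loads until two of them meet.

**Lemma 8.** *Let $k\ge2$, $0<\delta<1$ and $w=k-2+\lceil2k/\varepsilon\rceil$. For all sufficiently large $n$, there is a $\delta$-rule on $M_{n,k}$ under which every surviving order has width at least $w$.*

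**Proof.** Put $m=\delta k/\varepsilon$, and let $s\ge0$ be the largest integer less than $2m$. Then $w=3k-1+s$. Choose, in this order,

- a real number $m'$ with $s/2<m'<m$;
- an even integer $h_0\ge 2k/(\varepsilon(m-m'))$;
- an integer $N$ with $N/w\ge h_0$ and $(m'-s/2)N/w^2\ge h_0$;
- any $n$ with $2k(N+1)\le\delta(n-N)$.

We first record a bound on the budget. Suppose that there are at least $h\ge h_0$ holes, all inner, and that $Q$ is a set of at most $m'h$ load vertices. Lemma 3(a) gives $|R|\ge|Q|+hk$, and so
$$\delta|R|-|Q|-2k\ \ge\ \delta hk-\varepsilon|Q|-2k\ \ge\ \varepsilon(m-m')h-2k\ \ge\ 0.\tag{2}$$
Thus we may prune $Q$ together with the terminals.

The rule has three phases, and it prunes the terminals in all of them. It stops pruning as soon as an elimination degree reaches $w$. Until then, every hole is inner, and every load has fewer than $w$ vertices by Lemma 3(b). No phase can last to the end of a surviving order, because the terminals must eventually be eliminated.

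*Phase 1.* For $N$ steps, also prune all neighbors in $M_{n,k}$ of eliminated vertices. The choice of $n$ makes this legal. We obtain $N$ holes.

*Phase 2.* Let $h$ be the current number of holes, and let $L$ be the total size of their loads. While $L\le m'h$, also prune all loads. No load vertex is eliminated, and each join increases $L$ by at least $k-1\ge1$. Only a join decreases $h$, and it does so by one. Hence $N\le h+L\le wh$ throughout this phase and at its end. In particular $h\ge N/w\ge h_0$, so the pruning is legal by (2).

At the end of the phase, let $b$ be the number of holes with more than $s/2$ load vertices. Then $m'h<L\le bw+hs/2$, and therefore
$$b>(m'-s/2)h/w\ge h_0.$$

*Phase 3.* Select $h_0$ of these holes. From left to right, choose alternately $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$ vertices from their loads. The chosen vertices form a set $Q$ of size $h_0s/2$. Also prune $Q$ as long as the selected holes lie in distinct holes. This is legal by (2) with $h=h_0$.

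Eventually a join unites the holes containing two selected holes. These two are consecutive in the selection, so their loads contain $s$ vertices of $Q$. By Lemma 3, the elimination degree is at least $2k+s+(k-1)=w$. □

### 5.3. The guaranteed width

Define
$$c(\delta)=\frac{3-\delta}{1-\delta}\ \text{ for }\delta\le\tfrac12,\qquad c(\delta)=\frac{2+\delta}{1-\delta}\ \text{ for }\delta>\tfrac12 .$$

**Theorem 2** *(Arbitrary pruning). Let $0<\delta<1$.*

*(a) If $k\ge3$ and $\delta\le(k-1)/(2k+1)$, the guaranteed width of $\delta$-rules at treewidth $k$ is exactly*
$$k-2+\Bigl\lceil\frac{2k}{1-\delta}\Bigr\rceil .$$

*(b) For every $k\ge2$ and every $\delta$, it is at least this number and less than $c(\delta)(k+1)$.*

*(c) Suppose that $G$ has a triangulation whose clique tables have size at most $W$, and that $ts(P(\tau))\le ts(R)^\delta$ at every node. Then some surviving order has all clique tables smaller than $W^{c(\delta)}$, and hence $tts\le nW^{c(\delta)}$. For $\delta\le1/2$, the exponent in the bound on clique tables cannot be lowered.*

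**Proof.** The lower bounds in (a) and (b) are Lemma 8.

For the upper bound in (a), apply Lemma 7 with $\lambda\equiv1$, $\sigma=k$, $\beta=k+1$ and $A=2k$. The second condition in (1) is $\delta(2k+1)\le k-1$. The third is $\varepsilon k\ge2$, which holds because $\varepsilon\ge(k+2)/(2k+1)$ and $k\ge3$. Every closed neighborhood thus has at most $k+\lceil2k/\varepsilon\rceil-1$ vertices.

For (b) and (c), take $\sigma=\beta$ and $A=\max\{2,1+2\delta\}\beta$. Then (1) holds and $\sigma+A/\varepsilon=c(\delta)\beta$. Use $\lambda\equiv1$ and $\beta=k+1$ in (b). Use $\lambda(v)=\log|sp(v)|$ and $\beta=\log W$ in (c).

For binary variables, the rules in (c) are exactly the $\delta$-rules. Lemma 8 gives examples with $W=2^{k+1}$ in which every surviving order has a table of size at least $2^{k-1+2k/\varepsilon}$. Letting $k\to\infty$ proves the last assertion. □

## 6. The density of good orders

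The same tools show how many leaves of the unpruned search tree are good. Let $q_{k,w}(n)$ be the minimum, over $n$-vertex graphs of treewidth at most $k$, of the fraction of elimination orders that have width at most $w$.

**Theorem 3.** *For fixed $1\le k\le w$, as $n\to\infty$,*
$$q_{k,w}(n)^{1/n}=\begin{cases}\Theta(1/n)&\text{if }w\le2k-1,\\ \Theta(1/\log n)&\text{if }2k\le w\le3k-2,\\ \Theta(1)&\text{if }w\ge3k-1.\end{cases}$$

**Proof.** If $w\ge3k-1$, Lemma 4 offers at least $|R|/(12k)$ choices at each step. Thus $q_{k,w}(n)\ge(12k)^{-n}$.

*Upper bounds.* Let $w\le3k-2$, and consider an order of $M_{n,k}$ of width at most $w$. It has no join. Each step therefore does one of the following:

1. it produces a hole that is not inner;
2. it creates a new inner hole;
3. it extends one inner hole, which stays inner.

By Lemma 3(b), a step of the first kind eliminates one of the first $w+1$ or last $w+1$ remaining vertices. If $w<2k$, all steps are of this kind, so there are at most $(2w+2)^n$ orders. Every graph of treewidth at most $k$ has at least one order of width at most $w$. This proves the first case.

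In general, let $h$ be the number of steps of the second kind. An inner hole has at most $w$ remaining neighbors, so a step of the third kind has at most $wh$ choices. Every inner hole must eventually cease to be inner, and one step does this to at most one of them. Hence there are at least $h$ steps of the first kind and at most $n-2h$ of the third. Summing over the $3^n$ sequences of kinds, the number of orders is at most
$$2^{\mathcal O(n)}\max_{1\le h\le n}n^hh^{n-2h}\ \le\ 2^{\mathcal O(n)}\max_{1\le h\le n}h^{n-h},$$
where we used $(n/h)^h\le e^n$. For $h\le\sqrt n$ we have $h^{1-h/n}\le\sqrt n$. For larger $h$ we have $h^{1-h/n}\le h\,e^{-h\ln n/(2n)}\le n/\ln n$. The number of orders is therefore at most $(\mathcal O(n/\log n))^n$.

*Lower bound for $w\ge2k$.* Put $\ell=\lceil n/\ln n\rceil$. Start with a junction tree of width at most $k$, which has at most $n$ bags. Drop whenever possible, and eliminate private vertices while at least $\ell$ leaves remain. Each such elimination has at least $\ell$ choices.

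When this stage ends, fewer than $2\ell$ bags have degree other than two. Cut the other bags into at most $3\ell$ paths, each with at most $\lceil\ln n\rceil$ bags. On each path, eliminate the private vertices of the first bag, merge it with the next bag, and repeat. All bags have at most $2k+1$ vertices.

Operations on one path do not affect which vertices are private on another. The resulting elimination sequences can therefore be interleaved arbitrarily. Their lengths satisfy $n_i\le(k+1)\lceil\ln n\rceil$. With $N=\sum_i n_i$, the number of interleavings is
$$\frac{N!}{\prod_i n_i!}\ \ge\ \Bigl(\frac{N}{e(k+1)\lceil\ln n\rceil}\Bigr)^{N}\ \ge\ 2^{-\mathcal O(n)}\ell^N,$$
since $(N/n)^N\ge e^{-n}$. Afterwards at most $5\ell$ bags, and hence $\mathcal O(\ell)$ vertices, remain. We finish by drops and eliminations of private vertices.

Thus every run of the first stage with $j$ eliminations has at least $2^{-\mathcal O(n)}\ell^{\,n-j-\mathcal O(\ell)}$ completions of width at most $2k$. As the first stage branches at least $\ell$ ways at each step, the total is at least $2^{-\mathcal O(n)}\ell^{\,n-\mathcal O(\ell)}$. Since $\ell^\ell=2^{\mathcal O(n)}$, this is $(\Omega(n/\log n))^n$. Dividing by $n!$ completes the proof. □

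## 7. Conclusions

We have determined what pivot clique pruning costs when it is applied more than once per node. With a fixed cutoff $r\ge20pk$, the guaranteed width rises from $k$ to $2k$ at the second pivot and to $3k-1$ at the fourth, and it rises no further. A constant-factor guarantee needs no clique structure at all. If any half of the children is discarded at every node, an order of width less than $5(k+1)$ survives, and the constant $5$ is best possible.

We have not determined the constant for $\delta>1/2$. There it lies between $(3-\delta)/(1-\delta)$ and $(2+\delta)/(1-\delta)$. The loss in Lemma 7 comes from the branching bags of the junction tree, whereas the example in Lemma 8 has none. Whether branching really makes heavy pruning more harmful remains open.
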